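# The null law of the sliding-window Wasserstein statistic for quasi-periodic signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The change point detector of Shvetsov, Buzun and Dylov compares two adjacent pieces of a sliding window point cloud, of $h$ points each, in Wasserstein distance. It is designed for quasi-periodic signals, but its theory concerns independent samples. We find the limit law of the statistic for a noise-free quasi-periodic signal with $k$ random frequencies, for every $k$ and every finite order $p$. For $k\ge2$ the scale is $h^{-1/k}$, and the limit is the value of a transport problem on a random lattice, with a tail of order $x^{-k}$. For $k=1$ the scale is $(\log h)/h$, and for $p=2$ the limit is an explicit multiple of the reciprocal modulus of a Gaussian variable. Maximizing over window positions does not change the limit. It follows that one reference window calibrates the detector over an infinite horizon, whereas the moving block bootstrap can fail to control false alarms. We also obtain a limit law for the Wasserstein distance between a Kronecker sequence and Lebesgue measure.

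## 1 Introduction

The detector of [1] uses two windows. The first turns a signal into a cloud of delay vectors. The second moves along the cloud and measures the Wasserstein distance between its two halves. The largest value $T(2h)$ is compared with a block bootstrap threshold, which is justified there by a Gaussian approximation for independent samples. We ask how $T(2h)$ is distributed when the data really are quasi-periodic.

Our null hypothesis is
$$\mathcal H_0:\qquad X_t=f(\vartheta+t\omega),\quad t\in\mathbb Z,$$
where $f\in C^1(\mathbb T^k)$, $\mathbb T=\mathbb R/\mathbb Z$, the phase $\vartheta$ is arbitrary and the frequency vector $\omega$ is random. The case $k=1$ is a periodic signal whose period is unrelated to the sampling step.

The closest earlier work concerns the distance from the first $h$ points of the Kronecker sequence $(n\omega)$ to Lebesgue measure. For badly approximable $\omega$ and $k\ge2$, Brown and Steinerberger [2] proved the rate $h^{-1/k}$ in $W_2$. Borda and Giannoni [3] extended this to all finite $p$ and, with a logarithmic loss, to almost every $\omega$. These results give orders of magnitude. For $k=1$, Kesten [4] found a Cauchy law for visits to an interval, and Lévy laws are known for the $L^2$ discrepancy of symmetrized lattices [5] and for related Diophantine sums [6]. The random-lattice and Poisson methods used below were developed by Marklof, Dolgopyat, Fayad and Sarig for counting functions and ergodic sums; see [7, 8]. We know of no earlier limit law for a transport cost of such orbits when $k\ge2$.

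The obstacle is that a matching is not a local count. The limiting cost is infinite on a dense set of lattices, so equidistribution of lattices does not by itself give a limit law. We prove convergence along sequences satisfying a Diophantine condition, by showing that small defects of a matching can be repaired cheaply. The limit also retains a global constraint on the mean displacement.

## 2 Methodology

Fix $1\le p<\infty$. We write $e(y)=e^{2\pi iy}$, $\|y\|$ for the distance to $\mathbb Z$, $\lambda$ for Lebesgue measure on $\mathbb T^k$, and $V(g)$ for the total variation of a function on $\mathbb R$.

### 2.1 The first window: an embedded torus

The cloud consists of the points $\Phi(\vartheta+t\omega)$, where
$$\Phi(x)=\Phi_\omega(x)=\Pi\big(f(x),f(x+\omega),\dots,f(x+M\omega)\big)\in\mathbb R^d$$
and $\Pi$ is linear, for example a PCA projection. We assume:

**(A)** The vector $\omega$ has a density, and $\Phi_\omega$ is almost surely a $C^1$ embedding.

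Nothing else about the measurable family $\Phi_\omega$ is used. The embedding property holds, for example, if $f$ is a trigonometric polynomial whose frequencies generate $\mathbb Z^k$, $M$ is large and $\Pi$ is the identity (compare [9]).

The metric $\rho(x,y)=|\Phi(x)-\Phi(y)|$ is equivalent to the flat one. We write $W_p^\Phi$ and $W_p$ for the respective Wasserstein distances. A perturbation of $\Phi$ that is $o(1)$ in $C^1$ multiplies $\rho$ by $1+o(1)$ uniformly. In particular, $\Pi$ may be replaced by a consistent estimate.

### 2.2 The second window: a lattice of moves

For $\theta\in\mathbb T^k$ put $\theta_n=\theta+n\omega$ and
$$\mu[g]=\frac1h\sum_{n\in\mathbb Z}g(n/h)\,\delta_{\theta_n}.$$
The halves of the window are $\mu_l=\mu[w_l]$ and $\mu_r=\mu[w_r]$, with $w_l=1_{[-1,0)}$ and $w_r=1_{[0,1)}$. Summing geometric series gives
$$\hat\mu_r(m)-\hat\mu_l(m)=e(-m\cdot\theta)\,\frac{4\sin^2(\pi h\,m\cdot\omega)}{h\,(1-e(-m\cdot\omega))}.\tag{1}$$
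Let $d_h(\theta)=W_p^\Phi(\mu_l,\mu_r)$. The statistic is
$$T(2h)=\sup_\tau d_h(\vartheta+\tau\omega),$$
where $\tau$ ranges over any nonempty set of integers. It lies between $\underline d_h=\inf_\theta d_h(\theta)$ and $\overline d_h=\sup_\theta d_h(\theta)$.

Put $\eta=h^{-1/k}$. The rescaled time lags and displacements between orbit points form the unimodular lattice
$$\Lambda_h=\{(n/h,\ (n\omega-a)/\eta):n\in\mathbb Z,\ a\in\mathbb Z^k\}\subset\mathbb R\times\mathbb R^k.$$

Given a unimodular lattice $\Lambda$, a *plan* is a family of functions $\pi_\ell\ge0$ on $\mathbb T^k\times\mathbb R$, indexed by $\ell=(t,v)\in\Lambda$, such that almost everywhere
$$\sum_\ell\pi_\ell(x,s)=w_l(s),\qquad\sum_\ell\pi_\ell(x,s-t)=w_r(s).\tag{2}$$
Thus $\pi_\ell(x,s)$ is the proportion of the mass at place $x$ and time $s$ that makes the move $\ell$. The *cost* and *drift* of a plan are
$$\mathcal C(\pi)=\sum_\ell\iint|D\Phi(x)v|^p\pi_\ell\,dx\,ds,\qquad J(x)=\sum_\ell v\int\pi_\ell(x,s)\,ds.$$
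Taking infima over plans of finite cost, define
$$\mathcal W_p(\Lambda,\Phi)^p=\begin{cases}\inf\{\mathcal C(\pi):\operatorname{div}J=0\},&p>1,\\ \inf\{\mathcal C(\pi)+\|\operatorname{div}J\|_\Phi\},&p=1.\end{cases}\tag{3}$$
The divergence is distributional, and $\|\operatorname{div}J\|_\Phi=\sup\int J\cdot\nabla u$ over real trigonometric polynomials $u$ that are 1-Lipschitz for $\rho$. These are uniformly dense among all 1-Lipschitz functions: extend to $\mathbb R^d$, mollify, and approximate in $C^1$.

### 2.3 Several frequencies: lattice approximation

We start from known equidistribution results [10, 11].

**Theorem 1.** *If $\omega$ has a density, then $\Lambda_h$ converges in law to a Haar-distributed unimodular lattice. For almost every fixed $\omega$, the same holds as $H\to\infty$ when $h$ is drawn from $\{1,\dots,H\}$ with probability proportional to $1/h$.*

The second statement is pointwise equidistribution for the diagonal flow, whose time is $\log h$. Since the first holds for every density, $\Lambda_h$ is asymptotically independent of any measurable function of $\omega$.

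Two lemmas, valid for all $k\ge1$, connect lattices with transport.

**Lemma 1 (Counting).** *Let $N\ge1$, and suppose $h\|m\cdot\omega\|\ge\Delta>0$ for $0<|m|\le N$. If $U\ge0$ is a trigonometric polynomial with frequencies $|m|\le N$, and $g$ is integrable and of bounded variation, then*
$$\Big|\int U\,d\mu[g]-\int U\int g\Big|\le\frac{V(g)}\Delta\int U.$$

*Proof.* For a bounded interval $I$, Selberg's functions [12] satisfy $S_-\le1_I\le S_+$, $\int S_\pm=|I|\pm1/\Delta$, and $\hat S_\pm=0$ outside $(-\Delta,\Delta)$. By Poisson summation,
$$\frac1h\sum_nS_\pm(n/h)\,e(n\,m\cdot\omega)=\sum_{a\in\mathbb Z}\hat S_\pm\big(h(a-m\cdot\omega)\big).$$
This vanishes for $0<|m|\le N$. For $m=0$ it equals $\int S_\pm$, because $\Delta\le h/2$. Hence the signed measure $h^{-1}\sum_nU(\theta_n)\delta_{n/h}-(\int U)\,ds$ gives every bounded interval a mass of modulus at most $\Delta^{-1}\int U$. Integrate $g$ against it by parts. ∎

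Fix a Schwartz probability density $\phi$ on $\mathbb R^k$ with $\hat\phi(\xi)=0$ for $|\xi|\ge1/4$. Let $\phi_r$ be the periodization of $r^{-k}\phi(\cdot/r)$. Convolution with $\phi_r$ moves a measure of mass $\beta$ by at most $Cr\beta^{1/p}$ in $W_p$.

We also use the Benamou–Brenier bound, in the manner of [13, 14]. If $g_0>0$ and $g_1\ge0$ are smooth, $g_0-g_1=\operatorname{div}E$, and $g_u=(1-u)g_0+ug_1$, then the flow of $E/g_u$ gives
$$W_p^\Phi(g_0,g_1)\le\int_0^1\big\|g_u^{1/p-1}\,D\Phi\,E\big\|_p\,du.\tag{4}$$
The same holds for $W_p$ with $D\Phi$ omitted.

**Lemma 2 (Repair).** *Let $r>0$, $0<\varepsilon\le1$ and $0\le\zeta\le1$. Let $\nu$ be a signed measure of total mass zero, with $|\nu|(\mathbb T^k)\le2\varepsilon$ and*
$$\|\phi_{2^jr}*\nu\|_\infty\le B2^{-3j/2}+\zeta\qquad(j\ge0,\ 2^jr<1/4).$$
*Then, with $C=C(k,p,B)$:*

*(i) $|\int u\,d\nu|\le C(r\varepsilon^{1/3}+\zeta)\operatorname{Lip}(u)$ for Lipschitz $u$.*

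*(ii) If $\nu=\mu'-\mu$ for probability measures with $\phi_r*\mu\ge1/2$, then $W_p(\mu,\mu')\le C\big(r\varepsilon^{1/(6p^2)}+\zeta/\varepsilon\big)$.*

*Proof.* Put $\nu_0=\phi_r*\nu$ and $\nu_j=\phi_{2^jr}*\nu_{j-1}$. Then $\nu_j=0$ once $2^jr\ge1/4$. The $L^1$ and $L^\infty$ bounds give
$$\|\nu_j\|_p\le C\min(\varepsilon^{1/p},2^{-3j/2})+\zeta.$$
For smooth $g$,
$$g-\phi_R*g=\operatorname{div}\int\!\!\int_0^1Ry\,g(\cdot-uRy)\,\phi(y)\,du\,dy,$$
and the field on the right has $L^p$ norm at most $CR\|g\|_p$. Summing the differences $\nu_j-\nu_{j+1}$, we obtain $\nu_0=\operatorname{div}E$ with
$$\|E\|_p\le C\sum_{2^jr<1/4}2^jr\|\nu_j\|_p\le C\big(r\varepsilon^{1/(3p)}+\zeta\big).$$
Replacing $\nu$ by $\nu_0$ changes $\int u\,d\nu$ by at most $Cr\varepsilon\operatorname{Lip}(u)$. So the case $p=1$ proves (i).

For (ii), let $\beta=\varepsilon^{1/(6p)}$ and leave $(1-\beta)(\mu\wedge\mu')$ in place. The two remainders have equal mass, at most $2\beta$, and the first dominates $\beta\mu$. Convolving them with $\phi_r$ costs at most $Cr\beta^{1/p}$. The resulting densities differ by $\nu_0$, and the first is at least $\beta/2$. By (4), their distance is at most $2p\beta^{-1}\|E\|_p$. ∎

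**Theorem 2.** *Let $k\ge2$ and assume (A). Let $\Lambda$ be Haar-distributed and independent of $\omega$.*

*(a) Jointly with $\Phi_\omega$, the pair $h^{1/k}(\underline d_h,\overline d_h)$ converges in law to $(\mathcal W,\mathcal W)$, where $\mathcal W=\mathcal W_p(\Lambda,\Phi_\omega)$. In particular,*
$$h^{1/k}\,T(2h)\xrightarrow{d}\mathcal W_p(\Lambda,\Phi_\omega).$$

*(b) For each fixed embedding $\Phi$, almost surely $0<\mathcal W_p(\Lambda,\Phi)<\infty$. There are $c,C>0$ such that*
$$cx^{-k}\le\mathbb P\big(\mathcal W_p(\Lambda,\Phi)\ge x\big)\le Cx^{-k},\qquad x\ge1.$$

*(c) For almost every fixed $\omega$, the convergence in (a) holds when $h$ is drawn as in Theorem 1.*

**Remark 1.** A drift $J$ changes the large-scale density by $-\eta\operatorname{div}J$, and undoing this costs as much, in order, as the matching itself. This is the origin of the divergence in (3). If $D\Phi^{\mathsf T}D\Phi$ is constant, averaging a plan over $x$ makes $J$ constant, and the divergence can be ignored.

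**Remark 2.** If all time lags of $\Lambda$ lie in $a\mathbb Z$ with $1/a\notin\mathbb Z$, integrating (2) against $e(s/a)$ shows that no plan exists. Such lattices are dense.

*Proof.* **Step 1: a Diophantine condition.** Let $K_h$ be the least $K\ge1$ such that
$$h\|m\cdot\omega\|\ge(K\eta|m|)^{-3/2}\quad\text{for all }0<|m|<1/(K\eta).\tag{5}$$
Then (5) holds for every $K\ge K_h$. Since $k>3/2$, for $x\ge1$ we have
$$\lambda\{K_h>x\}\le\sum_{0<|m|<1/(x\eta)}\frac2h(x\eta|m|)^{-3/2}\le Cx^{-k}.\tag{6}$$
Let $r=K\eta$ with $K\ge K_h$, and let $w$ be $w_l$ or $w_r$. Lemma 1 applies with $\Delta=(rN)^{-3/2}$ whenever $1\le N<1/r$. Taking $N=2^{-j-2}/r$, and then using Lemma 2 with $\varepsilon=1$, gives
$$\|\phi_{2^jr}*\mu[w]-1\|_\infty\le\tfrac14\,2^{-3j/2},\qquad W_p(\mu[w],\lambda)\le CK_h\eta.\tag{7}$$

Steps 2 and 3 prove a deterministic statement.

**Claim.** *Fix $\Phi$. Let $h\to\infty$ along a sequence, with $\omega$ and $\theta$ depending on $h$. If $K_h\le K$ and $\Lambda_h\to\Lambda$, then $d_h(\theta)/\eta\to\mathcal W_p(\Lambda,\Phi)$.*

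Write $\Lambda_h=A_h\Lambda$ with $A_h\to I$, and $A_h\ell=(t_h,v_h)$. For fixed $m\ne0$, condition (5) gives, uniformly in bounded intervals $I'$,
$$\big|\widehat{\mu[1_{I'}]}(m)\big|\le\frac1{2h\|m\cdot\omega\|}=O(\eta^{3/2}).\tag{8}$$
In particular, $h^{-1}\sum_n\delta_{(\theta_n,n/h)}$ converges vaguely to $dx\,ds$.

**Step 2: lower bound.** Pass to a subsequence on which $d_h/\eta$ tends to its lower limit $c_*$, which is finite by (7). Write an optimal coupling as masses $\gamma(n,n')$ on pairs of indices. Let $z\in[-\frac12,\frac12)^k$ represent $\theta_{n'}-\theta_n$, and label the pair by the $\ell\in\Lambda$ with $A_h\ell=((n'-n)/h,z/\eta)$. Put
$$\pi^h_\ell=\sum_{(n,n')\text{ labelled }\ell}\gamma(n,n')\,\delta_{(\theta_n,n/h)}.$$
The sums $\sum_\ell|\ell|^p\pi_\ell^h(\mathbb T^k\times\mathbb R)$ are bounded. Along a further subsequence, each $\pi^h_\ell$ therefore converges weakly to some $\pi_\ell$, and no mass is lost in the sum over $\ell$. A move with label $\ell$ shifts $(\theta_n,n/h)$ by $(\eta v_h,t_h)\to(0,t)$. By (8), the limits satisfy (2) as measures. Hence they have densities and form a plan.

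For finite $F\subset\Lambda$, let $\mathcal C_F$ and $J_F$ be the partial sums of cost and drift. The labels in $F$ contribute $\mathcal C_F+o(1)$ to $(d_h/\eta)^p$, so $\mathcal C(\pi)\le c_*^p$. For a real trigonometric polynomial $u$, (8) gives
$$\eta^{-1}\sum\gamma(n,n')\big(u(\theta_{n'})-u(\theta_n)\big)\to0.$$
The labels in $F$ contribute $\int J_F\cdot\nabla u+o(1)$ to this sum.

If $p>1$ and $F=\{|\ell|\le R\}$, the other labels contribute $O(R^{1-p})$. Hence $\operatorname{div}J=0$.

If $p=1$ and $u$ is 1-Lipschitz for $\rho$, the other labels contribute at most $c_*-\mathcal C_F+o(1)$ in modulus. Hence $\mathcal C(\pi)+\|\operatorname{div}J\|_\Phi\le c_*$.

In both cases $\mathcal W_p(\Lambda,\Phi)\le c_*$.

**Step 3: upper bound.** Take a plan admissible in (3) with finite objective. It uses only bounded lags $t$, so $\sum_\ell(1+|\ell|)^p\|\pi_\ell\|_1<\infty$.

Convolve it in $x$ with a Fejér kernel of high order. This preserves (2), preserves $\operatorname{div}J=0$ when that holds, and changes the objective arbitrarily little. We may thus assume that all frequencies in $x$ satisfy $|q|\le Q$.

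Next convolve in $s$ with a smooth probability density supported in $[-\varepsilon/2,\varepsilon/2]$. Cost and drift are unchanged. The marginals become $\tilde w_l,\tilde w_r$, with $\|\tilde w-w\|_1\le\varepsilon$ and $V(\tilde w)\le2$. Moreover,
$$\sum_\ell(1+|\ell|)^p\|\pi_\ell\|_{C^1}<\infty,$$
which justifies the termwise limits below.

For all $n$ and $\ell$, send the mass $h^{-1}\pi_\ell(\theta_n,n/h)$ from $\theta_n$ to $\theta_{n+ht_h}=\theta_n+\eta v_h$. This coupling costs $\eta^p(\mathcal C(\pi)+o(1))$. Its source $\mu[\tilde w_l]$ is a probability measure, since $\mu[w_l(\cdot-y)]$ is one for every $y$. Its target is
$$\mu'=\frac1h\sum_nb_h(\theta_n,n/h)\,\delta_{\theta_n},\qquad b_h(x,s)=\sum_\ell\pi_\ell(x-\eta v_h,s-t_h).$$

To compare $\mu'$ with $\mu_r$, write $b_h(x,s)-w_r(s)=\sum_{|q|\le Q}g_q(s)e(q\cdot x)$. The functions $g_0-(\tilde w_r-w_r)$ and $g_q$, $q\ne0$, tend to zero in the Sobolev space $W^{1,1}(\mathbb R)$. Hence
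$$\sum_q\|g_q\|_1\le\varepsilon+o(1),\qquad\sum_qV(g_q)\le4+o(1).$$
The shifts in $s$ disappear on integration, so uniformly in $x$,
$$\sum_qe(q\cdot x)\int g_q=\sum_\ell\int\big(\pi_\ell(x-\eta v_h,s)-\pi_\ell(x,s)\big)ds=-\eta\operatorname{div}J(x)+o(\eta).$$

Put $\nu=\mu'-\mu_r+\eta(\operatorname{div}J)\lambda$ and $r=K\eta$. Since $\mu[|g|]$ has mass at most $\|g\|_1+V(g)/h$, we have $|\nu|(\mathbb T^k)\le2\varepsilon$ for large $h$. For $2^jr<1/4$, apply Lemma 1 to $g_q$ and the nonnegative polynomials
$$y\mapsto\phi_{2^jr}(x-y)(1\pm\cos2\pi q\cdot y),\qquad y\mapsto\phi_{2^jr}(x-y)(1\pm\sin2\pi q\cdot y),$$
with $N=2^{-j-2}/r+Q<1/r$. Taking linear combinations and summing over $q$ gives
$$\|\phi_{2^jr}*\nu\|_\infty\le C(2^{-j}+rQ)^{3/2}+o(\eta)\le B2^{-3j/2}+o(\eta),$$
uniformly in $j$, with an absolute constant $B$.

For $p>1$, Lemma 2(ii) and (7) now yield
$$W_p^\Phi(\mu',\mu_r)\le CK\varepsilon^{1/(6p^2)}\eta+o(\eta).$$
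For $p=1$, Lemma 2(i) and Kantorovich duality give the same bound with $\eta\|\operatorname{div}J\|_\Phi$ added. The same argument with the single function $g_0=\tilde w_l-w_l$ bounds $W_p^\Phi(\mu_l,\mu[\tilde w_l])$, with no added term. Apply the triangle inequality, let $h\to\infty$, and then let $\varepsilon\to0$. This proves the Claim.

**Step 4: part (a).** By Theorem 1 and (6), the variables $(\omega,\Phi_\omega,\Lambda_h,K_h)$ are tight. Any subsequence has a further one that converges almost surely in a Skorokhod representation. The limit lattice is Haar-distributed and independent of the limit embedding. By Section 2.1 we may replace the embeddings by their $C^1$ limit. The Claim, applied at the phases attaining $\underline d_h$ and $\overline d_h$, gives (a).

The limit is measurable. Indeed, the lattices arising in the Claim with a given $K$ form a closed set, on which $\mathcal W_p$ is continuous by a diagonal argument. We have just seen that these sets cover almost every lattice.

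**Step 5: part (b).** Every plan has $\pi_0=0$ and uses only $|t|\le2$. For almost every lattice, $|v|$ is bounded below on the nonzero vectors with $|t|\le2$. Hence $\mathcal W_p>0$.

For the tails, apply (a) with $\Phi$ fixed and $\omega$ uniform. The upper bound follows from (6) and (7). For the lower bound, suppose $h\|m\cdot\omega\|\in[\frac14,\frac12]$. Then (1) has modulus at least $2/\pi$, so $d_h\ge c/|m|$ by duality. These events have probability $1/(2h)$ and are pairwise independent for non-proportional $m$. There are of order $hx^{-k}$ primitive vectors, up to sign, with $|m|\le c/(x\eta)$. The second moment inequality gives $\liminf\mathbb P(\underline d_h\ge x\eta)\ge c'x^{-k}$, and the portmanteau theorem transfers this to the limit.

**Step 6: part (c).** Step 4 applies once $K_h$ is shown to be tight under logarithmic sampling. Fix an integer $x\ge1$ and put $h_m=(x|m|)^k$. If $m$ violates (5) with $K=x$, then $1<h/h_m<(h_m\|m\cdot\omega\|)^{-4}$. Therefore
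$$\sum_{h\le H,\ K_h>x}\frac1h\le\sum_{0<|m|\le H}\Big(\frac1{h_m}+4Y_m\Big),\qquad Y_m=\log^+\frac1{h_m\|m\cdot\omega\|}.$$
For uniform $\omega$, the first two moments of $Y_m$ are $O(1/h_m)$. The $Y_m$ with $\gcd(m)=j$, taken up to sign, are pairwise independent. Their sum thus has mean and variance $O((xj)^{-k}\log H)$.

The terms with $j\le\log H$ have total standard deviation $O(\sqrt{\log H}\log\log H)$, and the others have total mean $O(1)$. Apply the Chebyshev and Markov inequalities and Borel–Cantelli along $\log H=2^i$. By monotonicity in $H$, the displayed sum is almost surely at most $Cx^{-k}\log H$ for all large $H$. ∎

### 2.4 One frequency: Poisson approximation

For $k=1$, good rational approximations of $\omega$ at all scales contribute. Put $L=\log h$. To a reduced fraction $a/q$ with $1\le q\le h$ attach the point
$$(y,u)=\big(Lq(q\omega-a),\ hq\omega\bmod1\big)\in\mathbb R\times\mathbb T.$$
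Poisson limits for such points are known [7, 8, 15]. We include a proof of the version needed here.

**Lemma 3.** *If $\omega$ has a density, these points converge in law to a Poisson process of intensity $6/\pi^2$ on $\mathbb R\times\mathbb T$.*

*Proof.* Fix $A$ and call a fraction *resonant* if $|y|\le A$. Two different resonant fractions with $q\le q'$ satisfy $1/(qq')\le2A/(Lq^2)$, so
$$q'\ge qL/(2A).\tag{9}$$
For large $h$, each block $e^{i-1}<q\le e^i$ thus contains at most one of them.

Fractions in block $i'$ are $e^{-2i'}$-separated. So at most $Ce^{2(i'-i)}/L+1$ of them can be resonant together with a given fraction of an earlier block $i$. If there are any, (9) absorbs the $+1$. Multiplying these counts shows that $n$ given distinct blocks all contain resonant fractions on a set of measure $O(L^{-n})$.

Take a test function $\psi(y)e(ju)$, with $\psi$ smooth and supported in $[-A,A]$. Let $Z(\omega)$ be its sum over block $i$. Put $Q=e^i$ and suppose $h^\varepsilon\le Q\le h^{1-2\varepsilon}$.

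- If $j=0$, then $\hat Z(0)=(6/\pi^2+o(1))L^{-1}\int\psi$ and $|Z'|\le CLQ^2$. Ramanujan sums satisfy $|c_q(m)|\le\gcd(q,m)$, which gives $|\hat Z(m)|\le C\sigma_0(m)/Q$ for $m\ne0$. Here $\sigma_0$ counts divisors. Set $B=Q^2$.
- If $j\ne0$, then $|Z'|\le ChQ$. Dividing each summand by $2\pi ijhq$ gives a function $U$ with $|U|\le C/(hQ)$ and $Z=U'+O(LQ/h)$. Set $B=hQ$.

In both cases, Parseval's identity shows that the frequencies of $Z-1_{j=0}\hat Z(0)$ with $|m|\le2Bh^{-\varepsilon}$ or $|m|\ge Bh^\varepsilon$ have total $L^2$ norm $O(h^{-\varepsilon/3})$. Convolving with a difference of de la Vallée Poussin kernels, we obtain
$$Z=1_{j=0}\hat Z(0)+\tilde Z+O_{L^2}(h^{-\varepsilon/3}).$$
All three terms are bounded, and $\tilde Z$ has frequencies in $Bh^{-\varepsilon}\le|m|\le2Bh^\varepsilon$.

Consider the integral of $e(m_0\omega)Z_1\cdots Z_n$, with $m_0$ fixed, for $n$ test functions and distinct blocks $i_1,\dots,i_n$. Suppose the numbers $0$, $2i_l$, $L+i_l$ are pairwise $3\varepsilon L$ apart. Then every product of constants and at least one $\tilde Z_l$ integrates to zero against $e(m_0\omega)$, because its highest frequency cannot be cancelled. Only the product of the constants survives, up to $O(h^{-\varepsilon/3})$. The other $O(\varepsilon L^n)$ tuples contribute $O(\varepsilon)$ in total.

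Sum over tuples and let $\varepsilon\to0$. The factorial moment measures converge to those of the Poisson process whenever the density is a trigonometric polynomial. Approximation in $L^1$ gives the convergence in law for all densities. ∎

Let $(y_i,u_i)$ be this Poisson process. For $z\in\mathbb T^{\mathbb N}$, with Haar measure, define
$$G(z)=\sum_i\frac{(\|u_i\|-\|z_i\|)_+-\|u_i\|^2}{y_i}=\sum_i\sum_{j\ne0}\frac{\sin^2(\pi ju_i)}{\pi^2j^2y_i}\,e(jz_i).$$
Almost surely the coefficients lie in $\ell^\kappa$ for every $\kappa>1$. By the Hausdorff–Young inequality, the series converges in $L^p$. Put $S_p=\min_c\|G-c\|_p$, which is almost surely positive.

**Theorem 3.** *Let $k=1$ and assume (A). Then $\frac h{\log h}(\underline d_h,\overline d_h)$ converges in law to $\|\Phi_\omega'\|_p\,(S_p,S_p)$, with $S_p$ independent of $\omega$. For $p=2$,*
$$\frac h{\log h}\,T(2h)\xrightarrow{d}\frac8{27\sqrt{2\pi}}\cdot\frac{\|\Phi_\omega'\|_2}{|\xi|},$$
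*where $\xi$ is standard normal and independent of $\omega$.*

**Remark 3.** Here the waveform enters only through a scale factor. For $p=2$, the threshold of asymptotic level 5% is about $1.89\,\|\Phi'\|_2(\log h)/h$.

*Proof.* **Step 1: truncation.** Let $D$ be the primitive of $h(\mu_l-\mu_r)$ with mean zero. By (1),
$$|\hat D(m)|\le C|m|^{-1}\min(h,\|m\omega\|^{-1}).$$
Let $D_A$ retain the frequencies $0<|m|\le h$ with $|m|\,\|m\omega\|\le A/L$. Let $\kappa$ be conjugate to $\max(p,2)$, and let $R_A$ be the $\ell^\kappa$ norm of the coefficients of $(D-D_A)/L$. It does not depend on $\theta$, and $\|D-D_A\|_p\le LR_A$. Moreover,
$$\int R_A^\kappa\,d\omega\le C\sum_{m\le h}\frac{(A/(mL))^{1-\kappa}}{(mL)^\kappa}+C\sum_{m>h}\frac{h^{\kappa-1}}{(mL)^\kappa}\le C(A^{1-\kappa}+L^{-\kappa}).\tag{10}$$

Fix $A$ and put $r=\sqrt L/h$. By union bounds, with probability tending to one all resonant denominators lie in $[L^2,h/L^2]$, and $h\|m\omega\|\ge L^{1/4}$ for $0<|m|\le1/r$. Lemma 1 then gives $\phi_r*\mu_l,\ \phi_r*\mu_r=1+o(1)$ uniformly.

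By Lemma 3 and a Skorokhod representation, we may assume that these properties hold eventually and that the resonant points converge. As before, we may treat $\Phi$ as fixed. Let $\mathbf q=(q_1,\dots,q_N)$ list the resonant denominators, and let $\theta$ depend on $h$ arbitrarily. The frequencies of $D_A$ are the $jq_i$ with $0<j^2|y_i|\le A$. By (1), uniformly in $x$,
$$D_A(x)/L=G_A\big(\mathbf q(x-\theta)\big)+o(1),$$
where $G_A$ is the corresponding finite part of $G$. By (9), the image of $\lambda$ under $x\mapsto(x,\mathbf q(x-\theta))$ tends to Haar measure on $\mathbb T^{1+N}$. We shall prove
$$\Big|\frac hLd_h(\theta)-\|\Phi'\|_p\min_c\|G_A-c\|_p\Big|\le C_\Phi R_A+o(1).\tag{11}$$
Together with (10), letting $A\to\infty$ then gives the first assertion.

**Step 2: upper bound.** Smoothing by $\phi_r$ costs $o(L/h)$ and changes $D_A/L$ by $o(1)$. Apply (4) to the smoothed measures, with $E=(\phi_r*D-cL)/h$. This gives
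$$\frac hLd_h\le\|\Phi'\|_p\|G_A-c\|_p+C_\Phi R_A+o(1).$$

**Step 3: lower bound.** Let $p'$ be conjugate to $p$. By duality and Fejér approximation, there is a real trigonometric polynomial $\Psi$ on $\mathbb T^N$ with mean zero and $\|\Psi\|_{p'}\le1$, for which $\int G_A\Psi$ is arbitrarily close to $\min_c\|G_A-c\|_p$. Let $g>0$ be a trigonometric polynomial uniformly close to $|\Phi'|^p$.

All frequencies of $g(x)\Psi(\mathbf q(x-\theta))$ tend to infinity. It therefore has a periodic primitive $u$ with $\|u\|_\infty\to0$ and $\|u''\|_\infty=O(h/L^2)$. For an optimal coupling $\gamma$, integration by parts and Hölder's inequality give
$$\int g\int G_A\Psi-C_\Phi R_A-o(1)\le\frac hL\Big|\int u\,d(\mu_l-\mu_r)\Big|\le\frac hLd_h\,\|F\|_{L^{p'}(\gamma)}.$$
Here $F(x,y)=|u(x)-u(y)|/\rho(x,y)$, extended continuously to the diagonal, is uniformly bounded. We claim that $\|F\|_{L^{p'}(\gamma)}\le\|g/|\Phi'|\|_{p'}+o(1)$.

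For $p=1$, use $|u'|\le g$ near the diagonal and $\|u\|_\infty\to0$ away from it.

For $p>1$ we may assume $d_h=O(L/h)$, since otherwise the lower bound is trivial. The bound on $u''$ then gives $F(x,y)-|u'(x)|/|\Phi'(x)|\to0$ in $\gamma$-measure. When integrating $(|u'|/|\Phi'|)^{p'}$, the same bound lets us replace $\mu_l$ by $\phi_r*\mu_l$, and hence by $\lambda$. Equidistribution proves the claim.

As $g\to|\Phi'|^p$, the ratio $\int g\big/\|g/|\Phi'|\|_{p'}$ tends to $\|\Phi'\|_p$. This proves (11).

**Step 4: the constant.** By orthogonality, $S_2^2=\sum_i\sigma(\|u_i\|)^2/y_i^2$ with $\sigma(u)^2=\frac23u^3-u^4$. The points $|y_i|/\sigma(\|u_i\|)$ form a Poisson process on $(0,\infty)$. Substituting $u=\frac23\sin^2t$, its rate is
$$\beta=\frac{24}{\pi^2}\int_0^{1/2}\sigma(u)\,du=\frac{24}{\pi^2}\cdot\frac{16}{27}\int_0^{\pi/3}\sin^4t\cos^2t\,dt=\frac{24}{\pi^2}\cdot\frac{16}{27}\cdot\frac\pi{48}=\frac8{27\pi}.$$
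Hence $\mathbb Ee^{-sS_2^2}=e^{-\beta\sqrt{\pi s}}$. Since $\mathbb Ee^{-sc^2/\xi^2}=e^{-c\sqrt{2s}}$, the variable $S_2$ has the law of $c/|\xi|$ with $c=\beta\sqrt{\pi/2}=8/(27\sqrt{2\pi})$. ∎

## 3 Applications

### 3.1 Calibration by one reference window

In Theorems 2 and 3 the common limit is positive, so $\overline d_h/\underline d_h\to1$ in probability. This gives a threshold that needs no knowledge of $k$, $f$ or $\omega$.

**Corollary 1.** *Assume (A) and fix $\varepsilon>0$. Raise an alarm whenever the distance exceeds $1+\varepsilon$ times its value at the first window position. Under $\mathcal H_0$, the probability of ever raising an alarm tends to zero as $h\to\infty$.*

The threshold tends to zero in probability. The rule therefore detects any fixed change in the limiting distribution of the cloud that occurs after the reference window.

### 3.2 Moving blocks bootstrap

Consider Künsch's scheme [16]. The resampled cloud is a concatenation of blocks of $b$ consecutive points, with independent uniform starting positions. Let $t_\alpha$ be the $(1-\alpha)$-quantile of the resampled statistic.

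**Corollary 2.** *Assume (A), $k\ge3$ and $p=1$. Let the record length be at most polynomial in $h$, and let $b\le\sqrt h$ divide $h$. There is $c>0$ such that, for every nominal level $\alpha\in(0,1)$,*
$$\liminf_{h\to\infty}\mathbb P\big(T(2h)>t_\alpha\big)\ge c.$$

*Proof.* We bound the resampled distances in the flat metric. Almost every $\omega$ satisfies $\|m\cdot\omega\|\ge c_\varepsilon|m|^{-k-\varepsilon}$ for all $\varepsilon>0$, so $K_j=j^{o(1)}$. By (7), any $j\le b$ consecutive points, with masses $1/h$, are within $\beta=b^{1-1/k}h^{-1+o(1)}$ of $(j/h)\lambda$ in $W_1$.

Replacing one block, or deleting the incomplete blocks of a window, thus changes the distance by at most $4\beta$. We have $\beta^2h/b\le\eta^2h^{-1/6+o(1)}$. By McDiarmid's inequality and a union bound, with bootstrap probability tending to one all resampled distances are within $o(\eta)$ of their bootstrap means.

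The two halves of a window contain equally many complete blocks. Smoothing by $\phi_\eta$ and using Parseval's identity bounds each mean by $C\eta+C\sqrt{\Sigma/h}$, where
$$\Sigma=\sum_{0<|m|\le1/\eta}\frac{F_b(m\cdot\omega)}{|m|^2},\qquad F_b(y)=\frac1b\Big|\sum_{n=1}^be(ny)\Big|^2.$$
For uniform $\omega$, each $F_b(m\cdot\omega)$ has mean 1 and variance at most $b$. Grouping proportional vectors gives
$$\mathbb E\Sigma\le C\eta^{2-k},\qquad\operatorname{Var}\Sigma\le Cb\sum_{0<|m|\le1/\eta}|m|^{-4}=o(\eta^{4-2k}).$$
So $t_\alpha\le C_k\operatorname{Lip}(\Phi_\omega)\,\eta$ with probability tending to one, under any density, and $C_k$ does not depend on $\alpha$. By Theorem 2(a) and (b), we may take $c=\mathbb P\big(\mathcal W_1(\Lambda,\Phi_\omega)>C_k\operatorname{Lip}\Phi_\omega\big)>0$. ∎

### 3.3 Comparison with the state of the art

Theorem 2 also gives the limit law for the one-sample distance studied in [2, 3].

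**Corollary 3.** *Let $k\ge2$ and let $\omega$ have a density. Then $h^{1/k}W_p\big(\frac1h\sum_{n=1}^h\delta_{n\omega},\lambda\big)$ converges in law. The limit does not depend on the density, and its tail has exact order $x^{-k}$.*

*Proof.* Steps 1–4 of Theorem 2 apply to the flat metric, with $D\Phi$ replaced by the identity. They use only that $w_r$ is a compactly supported step density with integer breakpoints and variation at most 2. Taking $w_r=R^{-1}1_{[0,R)}$ with $R\in\mathbb N$, we find that $h^{1/k}W_p(\mu_l,\mu[w_r])$ converges in law.

By (7) for the window length $Rh$, this variable differs from $h^{1/k}W_p(\mu_l,\lambda)$ by at most $CK_{Rh}R^{-1/k}$. By (6), the difference tends to zero in probability as $R\to\infty$, uniformly in $h$. The laws in the statement are therefore Cauchy in the Prokhorov metric. The upper tail bound follows from (6) and (7). The lower one follows from Step 5 and $W_p(\mu_l,\mu_r)\le2W_p(\mu_l,\lambda)$. ∎

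| Setting | Earlier result | This paper |
|---|---|---|
| Adjacent windows | Gaussian approximation stated for independent samples [1] | Limit laws under $\mathcal H_0$, uniformly in position |
| Typical Kronecker sequence, $k\ge2$ | Almost sure bound $h^{-1/k}(\log h)^{1/k+o(1)}$ [3] | Limit law at scale $h^{-1/k}$, with tail of order $x^{-k}$ |
| Random rotation, $k=1$ | Stable laws for $L^2$ discrepancy and Diophantine sums [5, 6] | Transport on any embedded closed curve, for every finite $p$ |

## 4 Conclusion

For a noise-free quasi-periodic signal, the sliding-window Wasserstein distance is asymptotically the same at every position, and its value is set by the arithmetic of the frequencies. Over random frequencies it has a heavy-tailed law. This law comes from a Poisson process of rational approximations when $k=1$, and from transport on a random lattice when $k\ge2$.

The results concern a fixed embedding and $h\to\infty$. By the triangle inequality they persist under noise that is uniformly smaller in order than the statistic. They do not cover noise of comparable or larger size, self-intersecting clouds, or $p=\infty$.

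## References

[1] N. Shvetsov, N. Buzun, D. V. Dylov. Unsupervised non-parametric change point detection in quasi-periodic signals. arXiv:2002.02717.

[2] L. Brown, S. Steinerberger. On the Wasserstein distance between classical sequences and the Lebesgue measure. arXiv:1909.09046.

[3] B. Borda, F. Giannoni. Equidistribution of number theoretic point sets in the torus and the sphere in Wasserstein metric and $L^2$ discrepancy. arXiv:2610.10881.

[4] H. Kesten. Uniform distribution mod 1. *Ann. of Math.* 71 (1960).

[5] B. Borda. Optimal and typical $L^2$ discrepancy of 2-dimensional lattices. arXiv:2112.01802.

[6] B. Borda, L. Frühwirth, M. Hauke. Limit laws for cotangent and Diophantine sums. arXiv:2308.12085.

[7] D. Dolgopyat, B. Fayad. Limit theorems for toral translations. arXiv:2006.11748.

[8] D. Dolgopyat, O. Sarig. Quenched and annealed temporal limit theorems for circle rotations. *Astérisque* 415 (2020).

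[9] H. Gakhar, J. A. Perea. Sliding window persistence of quasiperiodic functions. arXiv:2103.04540.

[10] D. Kleinbock, G. Margulis. Bounded orbits of nonquasiunipotent flows on homogeneous spaces. *Amer. Math. Soc. Transl.* 171 (1996).

[11] D. Kleinbock, R. Shi, B. Weiss. Pointwise equidistribution with an error rate and with respect to unbounded functions. *Math. Ann.* 367 (2017).

[12] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12 (1985).

[13] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24 (2018).

[14] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173 (2019).

[15] M. Lorenzo-Laguno. A limit theorem for deviation of ergodic integrals on a class of flows on the two-torus. arXiv:2611.24587.

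[16] H. R. Künsch. The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* 17 (1989).
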